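\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Cubic polynomials on compact Lie groups:\\ leading coefficients and final motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
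We describe the long-time behaviour of Riemannian cubics on a compact connected Lie group with a bi-invariant metric. Every cubic has a leading coefficient: its left trivialized velocity is $\frac12At^2+O(t)$ for some $A$ in the Lie algebra. The cubic splits asymptotically along the centralizer of $A$, and for regular $A$ it approaches a Euclidean cubic in a flat torus. On the reduced space of momentum $\eta$, the vectors $-A$ fill exactly the convex hull of the coadjoint orbit of $\eta$. Almost every cubic either has non-zero leading coefficients in both time directions or is recurrent. On $SO(3)$ the speed is bounded, oscillatory, linear or quadratic at each end, and the cubics of bounded speed have non-empty interior. For non-zero momenta and sufficiently large energy, we construct cubics on $SO(3)$ that make any prescribed sequence of sufficiently large numbers of turns between consecutive minima of the speed. As a consequence, all sixteen combinations of past and future behaviour occur on every non-flat compact symmetric space.
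\end{abstract}

%%------------------------------------------------------------------
\section{Introduction}

A Riemannian cubic, or cubic polynomial, is a curve $x$ in a Riemannian manifold whose velocity $V$ satisfies
\begin{equation}\label{eq:cubic}
\frac{\mathrm{D}^3V}{\dd t^3}+\mathrm{R}\Big(\frac{\mathrm{D}V}{\dd t},V\Big)V=0 .
\end{equation}
These curves are the critical points of the integral of the squared covariant acceleration. They were introduced for interpolation problems in \cite{NHP} and developed in \cite{CSL}. In Euclidean space the solutions are the polynomials of degree at most three, and their behaviour for large $t$ is read off from the leading coefficient. It is natural to ask how much of this survives in the presence of curvature.

For a compact Lie group with a bi-invariant metric, Abrunheiro, Camarinha and Clemente-Gallardo \cite{ACC} reduced (\ref{eq:cubic}) to a Hamiltonian system on $\cO_\eta\times\fg\times\fg^*$, where $\cO_\eta$ is a coadjoint orbit. They found commuting integrals of this system with a view to determining its solutions. Already on $SO(3)$ these integrals are one short of the number required by Liouville's theorem.

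The asymptotic results known to us concern mainly the rotation group. Noakes analysed the null cubics on $SO(3)$, for which a momentum vanishes, in \cite{N03,N08}. In \cite{N04} he studied the growth of non-null cubics on $SO(3)$ by differential inequalities, and proved the existence of asymptotic axes under suitable conditions; see also the overview in \cite{N11}. For the sphere $S^2$, the numerical Poincar\'e sections of Balseiro, Stuchi, Cabrera and Koiller \cite{BSCK} suggest that irregular motions coexist with invariant tori.

Our goal is a theory of the final evolution of cubics that is valid on every compact connected Lie group $G$ with a bi-invariant metric. We prove three general theorems.
\begin{itemize}
\item[--] Every cubic has a \emph{leading coefficient} $A\in\fg$, in the sense that $x^{-1}\dot x=\frac12At^2+O(t)$ as $t\to+\infty$. Up to an error $O(t^{-3})$, the cubic is the product of a Euclidean cubic in a torus and a curve of speed $O(t)$ in the semisimple part of the centralizer of $A$ (theorem \ref{th:leading}).
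\item[--] On the reduced space of \cite{ACC} at $\eta$, the possible values of $-A$ are exactly the points of the convex hull of $\cO_\eta$ (theorem \ref{th:convex}).
\item[--] Almost every cubic either has non-zero leading coefficients at both ends of the time axis, or is recurrent (theorem \ref{th:hopf}).
\end{itemize}
In rank one the direction of a growing velocity is easy to control. In higher rank the velocity may meet the walls of a Weyl chamber infinitely often, and the effective acceleration may change at each encounter. This is the difficulty that the three proofs have to overcome.

We then show that the case $A=0$ is far from Euclidean. On $SO(3)$ the speed of a cubic is bounded, oscillatory, linear or quadratic at each end. For all non-zero momenta and all sufficiently large energies, the numbers of turns between consecutive minima of the speed can be prescribed arbitrarily, provided they are large (theorem \ref{th:symbolic}). Hence all sixteen combinations of past and future occur, on $SO(3)$ and in fact on every non-flat compact symmetric space. The same construction shows that the remainder $O(t)$ above cannot in general be expanded further when $A$ is not regular. Finally, on $SO(3)$ the cubics of bounded speed contain an open set (theorem \ref{th:kam}).

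Several ideas come from earlier work. The use of differential inequalities for the speed is due to Noakes, and on $SO(3)$ the growth statements of theorem \ref{th:leading} and proposition \ref{prop:types} overlap with \cite{N03,N04}; we claim no priority for them in that case. The overall picture is modelled on celestial mechanics: the classification of Chazy, its realization by Sitnikov and Alekseev (see \cite{Moser73}, and \cite{GMPS} for a recent account), and the cluster expansion of Marchal and Saari \cite{MS}. Our moving frame is that of the adiabatic theorem \cite{Kato}. The horseshoe is built by stretching along paths \cite{KY,PZ}, and the bounded cubics come from Arnold's mechanism of perpetual adiabatic invariance \cite{Arnold}.

Section 2 sets up the equations and proves two lemmas. Section 3 is devoted to the leading coefficient and its range, and section 4 to the behaviour of almost every cubic. Section 5 treats the rotation group and its consequences for other spaces.

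%%------------------------------------------------------------------
\section{Preliminary notes}

\subsection{The Hamiltonian system}

Throughout, $G$ is a compact connected Lie group with identity $e$, Lie algebra $\fg$ and a bi-invariant metric $\langle\cdot,\cdot\rangle$. We use the metric to identify $\fg^*$ with $\fg$, and we write $\cO_\eta$ for the adjoint orbit of $\eta$. If two curves $x_1,x_2$ have left trivialized velocities $Y_1,Y_2$, then $x_1x_2^{-1}$ has speed $|Y_1-Y_2|$.

With $Y=x^{-1}\dot x$, equation (\ref{eq:cubic}) becomes $\dddot Y+[Y,\ddot Y]=0$ (see \cite{NHP,CSL}). In the variables of \cite{ACC} this is
\begin{equation}\label{eq:system}
\dot x=xY,\qquad \dot Y=\xi,\qquad \dot\xi=-\theta,\qquad \dot\theta=[\theta,Y].
\end{equation}
The two momenta and the energy,
\begin{equation}\label{eq:integrals}
\eta=\Ad_x\theta,\qquad \mu=\theta-[Y,\xi],\qquad
h=\tfrac12|\xi|^2+\langle\theta,Y\rangle=\tfrac12|\xi|^2+\langle\mu,Y\rangle ,
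\end{equation}
are constant. Fixing $\eta$ and omitting $x$ gives the reduced system of \cite{ACC} on $\cO_\eta\times\fg\times\fg$. Null cubics are those with $\mu=0$.

Since $|\ddot Y|=|\eta|$, the flow $\Phi_t$ of (\ref{eq:system}) on $G\times\fg^3$ is complete, and $\xi=O(t)$. The vector field is divergence free, so $\Phi_t$ preserves the product $\vol$ of Haar and Lebesgue measures. If $x(t)$ is a cubic and $c\ne0$, then $x(ct)$ is a cubic with constants $c^3\eta$, $c^3\mu$, $c^4h$. In particular, statements about $t\to+\infty$ have counterparts for $t\to-\infty$.

\subsection{An alternative for the growth of the speed}

From (\ref{eq:system}) and (\ref{eq:integrals}) we get
\begin{equation}\label{eq:virial}
\frac{\dd^2}{\dd t^2}\,\tfrac12|Y|^2=\tfrac32|\xi|^2-h .
\end{equation}
We shall need the consequences of this identity for approximate solutions too.

\begin{lemma}\label{lem:gap}
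Let $W:[t_0,\infty)\to\fg$ be of class $C^2$ and let $H\ge0$. Put $r=|W|$ and, where $r>0$, put $u=W/r$ and $E=(\frac12\dot r^2-H)/r$. Assume that $(\frac12r^2)''\ge\frac32|\dot W|^2-H$. Then one of the following holds.
\begin{itemize}
\item[(a)] $\dot r\le\sqrt{2H}$ wherever $r>0$. In this case $r(t)\le r(t_0)+\sqrt{2H}\,(t-t_0)$.
\item[(b)] $r>0$ and $\dot r>\sqrt{2H}$ at some time $t_1$. In this case, for all $t\ge t_1$,
\[
\dot r>\sqrt{2H},\qquad \dot E\ge\tfrac32\dot r|\dot u|^2,\qquad r\ge\tfrac12E(t_1)(t-t_1)^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Since $|\dot W|^2=\dot r^2+r^2|\dot u|^2$, the hypothesis reads $r\ddot r-\frac12\dot r^2+H\ge\frac32r^2|\dot u|^2$. The left side multiplied by $\dot r/r^2$ is $\dot E$. So $E$ does not decrease while $\dot r>0$. In case (b) we have $E(t_1)>0$, and the relation $\dot r^2=2H+2rE$ then keeps $\dot r$ above $\sqrt{2H}$ for all later times. It also gives $(\sqrt r)'\ge\sqrt{E(t_1)/2}$.
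\end{proof}

By (\ref{eq:virial}), the lemma applies to $W=Y$ with $H=h_+:=\max(h,0)$.

\subsection{A moving frame}\label{sub:frame}

Let $\fl$ be the centralizer of some element of $\fg$. Write $\fz$ for its centre, $\fs=[\fl,\fl]$ and $\fm=\fl^\perp$. Then $\fg=\fz\oplus\fs\oplus\fm$ orthogonally and $[\fl,\fm]\subset\fm$. Subscripts denote orthogonal projections. For $U\in\fl$, let $\Lambda$ be the restriction of $\ad_U$ to $\fm$, and let $d(U)$ be its least singular value. This is a Lipschitz function of $U$. If $\fm=0$ we set $d=\infty$, and the error terms below vanish.

\begin{lemma}\label{lem:frame}
Consider a cubic with $Y(t_0)=\Ad_{k_0}U_0$, where $k_0\in G$, $U_0\in\fl$ and $d(U_0)>0$. There are curves $k$ in $G$ and $U$ in $\fl$ with these initial values such that
\[
Y=\Ad_kU,\qquad \omega:=k^{-1}\dot k\in\fm .
\]
They can be continued in both time directions as long as $d=d(U)$ stays away from zero. With $\tilde\theta=\Ad_{k^{-1}}\theta$ and $\tilde\mu=\Ad_{k^{-1}}\mu$, the following hold.
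\begin{itemize}
\item[(a)] $\dot U=(\Ad_{k^{-1}}\xi)_\fl$, \ $\omega=O(d^{-2})$ \ and \ $\tilde\theta_\fz=\tilde\mu_\fz$.
\item[(b)] $\ddot U+[U,\dot U]+\tilde\mu_\fl=O(d^{-3})$. In particular $\ddot U_\fz=-\tilde\mu_\fz+O(d^{-3})$.
\item[(c)] There is a curve $\nu=O(d^{-3})$ in $\fz$ such that
$\frac{\dd}{\dd t}(\tilde\mu_\fz+\nu)=O\big(d^{-5}+\|\frac{\dd}{\dd t}\Lambda^{-3}\|\big)$.
\end{itemize}
The implied constants depend only on $\fg$ and on a bound for $|\eta|+|\mu|$.
\end{lemma}

\begin{proof}
Solve the differential equations $\dot U=(\Ad_{k^{-1}}\xi)_\fl$ and $\dot k=k\omega$, where $\omega=-\Lambda^{-1}(\Ad_{k^{-1}}\xi)_\fm$. Then
\begin{equation}\label{eq:xiframe}
\Ad_{k^{-1}}\xi=\dot U+[\omega,U],
\end{equation}
so $\Ad_kU$ has derivative $\xi$ and equals $Y$. By (\ref{eq:integrals}),
\begin{equation}\label{eq:omega}
\tilde\theta-\tilde\mu=[U,\dot U]-\Lambda^2\omega .
\end{equation}
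The first term on the right lies in $\fs$ and the second in $\fm$. This proves (a), and also shows that $[\omega,U]=O(d^{-1})$.

Differentiate (\ref{eq:xiframe}) and project to $\fl$. The result is $\ddot U+[\omega,[\omega,U]]_\fl=-\tilde\theta_\fl$. Together with (\ref{eq:omega}) this gives (b).

For (c), note that $\dot{\tilde\mu}=-[\omega,\tilde\mu]$ and $\dot{\tilde\theta}=-[U+\omega,\tilde\theta]$. Let $Z\in\fz$. The operator $\ad_Z$ commutes with $\Lambda$, so $\ad_Z\Lambda^{-2}$ is skew-symmetric on $\fm$. Hence (\ref{eq:omega}) gives
\[
\frac{\dd}{\dd t}\langle Z,\tilde\mu\rangle=-\langle[Z,\omega],\tilde\mu\rangle
=\langle\ad_Z\Lambda^{-2}\tilde\theta_\fm,\tilde\mu_\fm\rangle .
\]
Define $\nu$ by $\langle Z,\nu\rangle=\langle\ad_Z\Lambda^{-3}\tilde\theta_\fm,\tilde\mu_\fm\rangle$ for all $Z\in\fz$. We have $\dot{\tilde\theta}_\fm=-\Lambda\tilde\theta_\fm+O(d^{-2})$ and $\dot{\tilde\mu}=O(d^{-2})$. So the derivative of $\langle Z,\nu\rangle$ cancels the displayed expression, up to the stated error.
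\end{proof}

%%------------------------------------------------------------------
\section{The leading coefficient}

We first show that the leading coefficient exists, and then determine its possible values.

\subsection{Existence and asymptotic splitting}

\begin{theorem}\label{th:leading}
For every cubic $x$ on $G$ there is a unique $A\in\fg$ such that
\[
Y(t)=\tfrac12At^2+O(t)\qquad(t\to+\infty).
\]
Let $\fl=\fz\oplus\fs$ be the centralizer of $A$. Then $A=-\mu_\fz$. Moreover, there are $g\in G$, vectors $B,D\in\fz$, and a curve $y$ in the connected subgroup with Lie algebra $\fs$, such that
\begin{equation}\label{eq:split}
\dist\Big(x(t),\;g\exp\big(\tfrac16At^3+\tfrac12Bt^2+Dt\big)\,y(t)\Big)=O(t^{-3}),
\end{equation}
and $W=y^{-1}\dot y$ satisfies
\begin{gather}
W=O(t),\qquad \ddot W+[W,\dot W]+\mu_\fs=O(t^{-3}),\label{eq:W}\\
Y=\tfrac12At^2+Bt+D+W+O(t^{-1}).\label{eq:Yexp}
\end{gather}
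In particular, if $A$ is regular, then $\fs=0$ and $x$ is asymptotic to a Euclidean cubic in a coset of a maximal torus.
\end{theorem}

\begin{proof}
Apply lemma \ref{lem:gap} to $Y$. In case (a) we take $A=0$, so that $\fz$ is the centre of $\fg$. Then $\ddot Y_\fz=-\mu_\fz$ and $Y_\fz=O(t)$, so $\mu_\fz=0$ and $Y_\fz=Bt+D$. All the assertions hold with $W=Y_\fs$ and without error terms. From now on we assume case (b).

\emph{Step 1: the direction of $Y$ varies slowly.} Since $\dot r=O(t)$ and $r$ grows at least quadratically, $E$ is bounded. So it increases to a limit $c>0$. It follows that $r\sim\frac12ct^2$, $\dot r\sim ct$ and $\int^\infty t|\dot u|^2\dd t<\infty$. By the Cauchy--Schwarz inequality, $\int_T^{2T}|\dot u|\,\dd t\to0$ as $T\to\infty$.

Choose $T_n\to\infty$ such that $2Y(T_n)/T_n^2$ converges to some $A$; then $|A|=c$. The curves $\tau\mapsto Y(T_n\tau)/T_n^2$ converge to $\frac12A\tau^2$ uniformly on $[1,2]$. Their second derivatives are bounded, so the convergence holds in $C^1$. In particular $\xi(T_n)/T_n\to A$.

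\emph{Step 2: the direction is trapped near $A$.} Let $\fl$ be the centralizer of $A$. The tangent space of $\cO_A$ at $A$ is $\fm$. Hence we can fix $\rho>0$ such that, on the ball $\{U\in\fl:|U-A|\le\rho\}$, the function $d$ is bounded away from zero and the only point of $\cO_A$ is $A$. For the same reason, $(k,U)\mapsto\Ad_kU$ is a submersion from $G\times\fl$ to $\fg$ at $(e,A)$. Thus $Y(T_n)=\Ad_{k_n}U_n$ with $k_n\to e$ and $2U_n/T_n^2\to A$.

Start the frame of lemma \ref{lem:frame} from these data. Let $[T_n,T_n^*)$ be the maximal interval on which $|2U/t^2-A|<\rho$. In this step, $o(1)$ denotes a quantity that tends to zero as $n\to\infty$, uniformly on that interval. There $d^{-1}=O(t^{-2})$, so $\omega=O(t^{-4})$ and $\dist(k,e)=o(1)$. Since $U=\Ad_{k^{-1}}Y$, step 1 shows that $T_n^*>2T_n$ for large $n$.

By lemma \ref{lem:frame}, $\ddot U_\fz=-\mu_\fz+o(1)$ and $\dot U_\fz(T_n)=(A+o(1))T_n$. Integrating,
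\[
U_\fz(t)=\tfrac12At^2-\tfrac12(A+\mu_\fz)(t-T_n)^2+o(1)\,t^2 .
\]
Comparison with step 1 at $t=2T_n$ gives $A=-\mu_\fz$. Therefore $2U_\fz/t^2=A+o(1)$ on the whole interval. But $2|U|/t^2=2r/t^2=|A|+o(1)$, so the orthogonal component satisfies $U_\fs=o(1)\,t^2$. Hence $2U/t^2=A+o(1)$, and $T_n^*=\infty$ for large $n$. It follows that $2Y(t)/t^2\to A$ as $t\to\infty$.

\emph{Step 3: the expansion.} Fix one large $n$. The frame has a limit $k_\infty$, and $\dist(k,k_\infty)=O(t^{-3})$. The limit of $2U/t^2$ is $\Ad_{k_\infty^{-1}}A$, which equals $A$ by the choice of $\rho$. So $\Ad_{k_\infty}$ preserves $\fl$ and $\fm$. Replacing $(k,U)$ by $(kk_\infty^{-1},\Ad_{k_\infty}U)$, we may assume $k_\infty=e$.

Since $\dot U=O(t)$, we have $\frac{\dd}{\dd t}\Lambda^{-3}=O(t^{-7})$. Lemma \ref{lem:frame}(c) gives $\tilde\mu_\fz=-A+O(t^{-6})$, and then (b) gives $\ddot U_\fz=A+O(t^{-6})$. Thus, for some $B,D\in\fz$,
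\[
U_\fz=\tfrac12At^2+Bt+D+O(t^{-4}).
\]

Put $W=U_\fs$. By lemma \ref{lem:frame}(b), $F:=\ddot W+[W,\dot W]+\mu_\fs=O(t^{-3})$. The function $h_W=\frac12|\dot W|^2+\langle\mu_\fs,W\rangle$ has derivative $\langle F,\dot W\rangle=O(t^{-2})$, so it is bounded. Furthermore,
\[
\big(\tfrac12|W|^2\big)''=\tfrac32|\dot W|^2-h_W+\langle F,W\rangle ,
\]
and the last term is bounded. Lemma \ref{lem:gap} applies to $W$. Its case (b) is excluded because $W=o(t^2)$. This proves (\ref{eq:W}), and (\ref{eq:Yexp}) follows from $Y=\Ad_kU=U+O(t^{-1})$.

Finally, let $y$ solve $\dot y=yW$ in the subgroup of $\fs$, and put $x_0=\exp(\frac16At^3+\frac12Bt^2+Dt)\,y$. The left trivialized velocity of $xk$ is $U+\omega$, which differs from that of $x_0$ by $O(t^{-4})$. So $xkx_0^{-1}$ has speed $O(t^{-4})$ and converges to some $g$ with error $O(t^{-3})$. Since $\dist(k,e)=O(t^{-3})$, we obtain (\ref{eq:split}).
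\end{proof}

We call $A$ the \emph{leading coefficient} and denote it by $A^+$. The corresponding vector for $t\to-\infty$ is denoted by $A^-$.

\begin{remark}\label{rem:open}
By lemma \ref{lem:gap}, $A^+\ne0$ if and only if the derivative of the speed exceeds $\sqrt{2h_+}$ at some time. Thus $\{A^+\neq0\}$ is an open invariant set, and membership in it can be certified in finite time.
\end{remark}

\subsection{The range of the leading coefficient}

We use Kostant's convexity theorem \cite{Kostant}: the orthogonal projection of an adjoint orbit to a maximal abelian subalgebra $\ft$ is convex, being the convex hull of an orbit of the Weyl group.

\begin{theorem}\label{th:convex}
Let $\eta,\zeta\in\fg$. As $x$ ranges over the cubics with first momentum $\eta$ and second momentum $\mu\in\cO_\zeta$, the vector $-A^+$ ranges exactly over
\[
\conv\cO_\eta\cap\conv\cO_\zeta .
\]
In particular, on the reduced space at $\eta$, the range of $-A^+$ is $\conv\cO_\eta$.
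\end{theorem}

\begin{proof}
In the proof of theorem \ref{th:leading} we found $-A=\mu_\fz=\lim\tilde\theta_\fz$, with $\tilde\theta\in\cO_\eta$. The projection to $\fz$ is the average of $\Ad$ over the identity component of the centralizer of $A$. So it maps each orbit into its convex hull, which is closed. This gives one inclusion.

Conversely, let $-A$ lie in both hulls, and choose a maximal abelian subalgebra $\ft$ containing $A$. By Kostant's theorem, an orbit and its convex hull have the same projection to $\ft$. So there are $\theta_0\in\cO_\eta$ and $\mu_0\in\cO_\zeta$ whose $\ft$-components equal $-A$. Choose a regular $B\in\ft$ and put $q(t)=\frac12At^2+Bt$. We use lemma \ref{lem:frame} with $\fl=\ft$.

For large $T$, consider the solution with
\[
\theta(T)=\theta_0,\qquad Y(T)=q(T),\qquad \xi(T)=\dot q(T)+\big(\ad_{q(T)}|_\fm\big)^{-1}(\theta_0-\mu_0).
\]
Its second momentum is $\mu_0$. Start the frame with $k(T)=e$, so that $U(T)=q(T)$ and $\dot U(T)=\dot q(T)$.

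Let $t_0$ be large, let $t_0\le t\le T$, and suppose that $|U-q|+|\dot U-\dot q|\le1$ on $[t,T]$. For each root $\alpha$, either $\alpha(A)\ne0$, or $\alpha(A)=0$ and $\alpha(B)\ne0$. In both cases $|\alpha(U)|\ge ct$ and $|\alpha(\dot U)|/\alpha(U)^4\le Ct^{-4}$. Here and below, the positive constants $c$ and $C$ do not depend on $T$ or $t_0$. Hence $d^{-1}\le C/t$ and $\|\frac{\dd}{\dd t}\Lambda^{-3}\|\le Ct^{-4}$. Integrating lemma \ref{lem:frame}(c) from $T$ gives $|\tilde\mu_\ft+A|\le Ct^{-3}$. Then (b) gives $|\ddot U-\ddot q|\le Ct^{-3}$, and therefore
\[
|\dot U-\dot q|\le Ct^{-2},\qquad |U-q|\le Ct^{-1},\qquad \dist(k,e)\le Ct^{-1}.
\]
If $t_0$ is large enough, this improves the assumed bound. By continuity, the estimates hold on all of $[t_0,T]$, and they imply $|Y-q|\le Ct$ there.

By (\ref{eq:xiframe}), the states $(Y,\xi,\theta)(t_0)$ are bounded independently of $T$. Take a convergent subsequence as $T\to\infty$. The limiting solution has $\theta\in\cO_\eta$, $\mu=\mu_0$ and $|Y-q|\le Ct$ for all $t\ge t_0$. So its leading coefficient is $A$. It remains to choose $x(t_0)$ with $\Ad_{x(t_0)}\theta(t_0)=\eta$. For the last assertion, take $\zeta=\eta$.
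\end{proof}

\begin{example}
On $U(n)$, identify $\fg$ with the Hermitian matrices. A matrix $A$ is the leading coefficient of a cubic with prescribed spectra of $\eta$ and $\mu$ exactly when the spectrum of $-A$ is majorized by both. On $SO(3)$ the condition is $|A|\le\min(|\eta|,|\mu|)$.
\end{example}

%%------------------------------------------------------------------
\section{Scattering and recurrence}

A cubic is \emph{recurrent} if its state $(x,Y,\xi,\theta)$ returns arbitrarily close to the initial state along sequences of times tending to $+\infty$ and to $-\infty$. A recurrent cubic has $A^+=A^-=0$. We say that a cubic \emph{scatters} if $A^+\ne0$ and $A^-\ne0$.

\begin{theorem}\label{th:hopf}
For almost every initial state in $G\times\fg^3$, the cubic either scatters or is recurrent.
\end{theorem}

If $\fg$ has a non-trivial centre, the central component of $A^\pm$ is that of $-\theta$, and almost every cubic scatters. So we assume that $\fg$ is semisimple, of rank $m$. The idea of the proof is that a cubic with $A^+=0$ spends half of a time interval of length $T$ in a set of volume only $O(\log^mT)$.

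\subsection{A set of small volume}

Fix a maximal abelian subalgebra $\ft$, with closed Weyl chamber $\ft_+$ and simple roots $\alpha_1,\dots,\alpha_m$. Define $Z_i\in\ft$ by $\alpha_j(Z_i)=\delta_{ij}$. For $K>0$ and $T\ge2$, let $\mathcal D_{K,T}$ be the compact set of states such that
\[
|\theta|,\,|\mu|,\,|\xi|\le K,\qquad |Y|\le KT,
\]
and such that $Y=\Ad_kq$ for some $k\in G$ and $q\in\ft_+$ with
\begin{equation}\label{eq:thin}
\alpha_i(q)\,\big|\langle Z_i,\Ad_{k^{-1}}\theta\rangle\big|\le K,\qquad i=1,\dots,m .
\end{equation}

\begin{lemma}\label{lem:volume}
For fixed $K$, we have $\vol\mathcal D_{K,T}=O(\log^mT)$.
\end{lemma}

\begin{proof}
The singular $Y$ form a null set. For regular $Y$, condition (\ref{eq:thin}) does not depend on the choice of $k$. By Weyl's integration formula, $\dd Y$ is a constant multiple of $\prod_{\alpha>0}\alpha(q)^2\,\dd q\,\dd k$.

Fix a regular $Y$. The admissible $\xi$ satisfy $|\xi|\le K$ and $|[Y,\xi]|\le2K$, so they fill a set of volume at most $C\prod_{\alpha>0}\alpha(q)^{-2}$. This cancels the Weyl density. By (\ref{eq:thin}), the admissible $\theta$ fill a set of volume at most $C\prod_i\min(1,1/\alpha_i(q))$. The $\alpha_i$ are linear coordinates on $\ft$, so the total volume is at most
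\[
C\Big(\int_0^{CT}\min(1,1/y)\,\dd y\Big)^m . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:time}
Let $\mathcal W$ be a bounded set of states with $A^+=0$. There is a $K$ such that, for all $z\in\mathcal W$ and $T\ge2$, the set $\{t\in[0,T]:\Phi_tz\in\mathcal D_{K,T}\}$ has measure at least $T/2$.
\end{lemma}

\begin{proof}
All constants depend only on $\fg$ and $\mathcal W$. By lemma \ref{lem:gap}(a), $r=|Y|$ satisfies $r\le CT$ and $(\frac12r^2)'\le CT$ on $[0,2T]$. Integrating (\ref{eq:virial}) gives $\int_0^{2T}|\xi|^2\le CT$, hence $\int_0^{2T}|\xi|\le CT$. By the Hardy--Littlewood maximal inequality, there is a $K_1$ such that the times $t\in[0,T]$ satisfying
\begin{equation}\label{eq:good}
\int_t^{t+\tau}|\xi|\le K_1\tau\qquad\text{for all }0<\tau\le T
\end{equation}
form a set of measure at least $T/2$. Fix such a time $t$. Then $|\xi(t)|\le K_1$, and it remains to check (\ref{eq:thin}).

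Write $Y(t)=\Ad_{k_0}q$ with $q\in\ft_+$. Fix $i$ and put $d_0=\alpha_i(q)$. We may assume $d_0\ge1$, since otherwise (\ref{eq:thin}) is clear. Let $\fl$ be the centralizer of $Z_i$. Then $Z_i\in\fz$, and $\fm$ is the sum of the root planes of the positive roots that involve $\alpha_i$. Hence $d(q)=d_0$.

Start the frame of lemma \ref{lem:frame} from $(k_0,q)$ at time $t$. Put $\tau_0=cd_0$, with a small constant $c>0$. Since $d_0\le CT$, we have $\tau_0\le T$. Since $|\dot U|\le|\xi|$, inequality (\ref{eq:good}) gives $d(U)\ge d_0/2$ on $[t,t+\tau_0]$. On this interval $\omega=O(d_0^{-2})$, so $\tilde\mu$ varies by $O(d_0^{-1})$. By lemma \ref{lem:frame}, the function $f=\langle Z_i,U\rangle$ therefore satisfies
\[
\ddot f=-\langle Z_i,\tilde\theta(t)\rangle+O(d_0^{-1})\qquad\text{on }[t,t+\tau_0].
\]
On the other hand, (\ref{eq:good}) gives $|f(t+\tau_0)-f(t)-\tau_0\dot f(t)|\le C\tau_0$. Taylor's formula now yields $|\langle Z_i,\tilde\theta(t)\rangle|\le C/d_0$, as required.
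\end{proof}

\subsection{Absence of wandering sets}

A measurable set is wandering for an invertible measure preserving map if its iterates are pairwise disjoint. Suppose that the measure is $\sigma$-finite and that every wandering set is null. By the Halmos recurrence theorem \cite[section 1.1]{Aaronson}, almost every point of any measurable set then returns to that set infinitely often, under the map and under its inverse.

\begin{proof}[Proof of theorem \ref{th:hopf}]
The set $\mathcal N=\{A^+=0\}$ is closed and invariant. Suppose that $\mathcal W\subset\mathcal N$ is wandering for $\Phi_1$ and has positive volume. We may take $\mathcal W$ bounded. For each $\tau\in[0,1)$, the sets $\Phi_{n+\tau}\mathcal W$ with $n\in\mathbb Z$ are disjoint. Hence lemmas \ref{lem:volume} and \ref{lem:time} give
\[
\tfrac12T\vol\mathcal W\le\int_0^T\vol(\Phi_t\mathcal W\cap\mathcal D_{K,T})\,\dd t
\le\vol\mathcal D_{K,T}=O(\log^mT).
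\]
This is impossible for large $T$.

Applying the recurrence theorem to a countable basis of the topology, we see that almost every point of $\mathcal N$ is recurrent. By time reversal the same holds for $\{A^-=0\}$. All remaining cubics scatter.
\end{proof}

%%------------------------------------------------------------------
\section{Final motions on the rotation group}

In this section $G=SO(3)$. Rescaling the metric does not change the cubics, so we take $\fg=(\mathbb R^3,\times)$ with the Euclidean product. For a unit vector $v$, the element $\exp(\ell v)$ is the rotation by the angle $\ell$ about $v$. Thus a length $2\pi$ is one full turn.

\subsection{The four types}

Put $a=|\eta|$, $b=|\mu|$, $r=|Y|$ and $\lambda=|Y\times\xi|=|\theta-\mu|\le a+b$. Where $r>0$, put
\[
u=Y/r,\qquad s=\langle\mu,u\rangle=\langle\theta,u\rangle,\qquad E=(\tfrac12\dot r^2-h)/r .
\]
Then $|\dot u|=\lambda/r^2$. From (\ref{eq:integrals}) and (\ref{eq:virial}),
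\begin{equation}\label{eq:radial}
h=\tfrac12\dot r^2+sr+\frac{\lambda^2}{2r^2},\qquad
r\ddot r=\tfrac12\dot r^2+\frac{3\lambda^2}{2r^2}-h,\qquad
\dot E=\frac{3\lambda^2}{2r^4}\,\dot r .
\end{equation}
Also $\dot s=\langle\mu,\dot u\rangle=\langle\theta,\dot u\rangle$. Since $\min(a,b)(a+b)\le2ab$, it follows that
\begin{equation}\label{eq:sdot}
|\dot s|\le2ab/r^2 .
\end{equation}

We call the future of a cubic, on any manifold,
\begin{itemize}
\item[--] \emph{bounded} if its speed $r$ is bounded for $t\ge0$;
\item[--] \emph{oscillatory} if $\liminf r<\infty=\limsup r$;
\item[--] \emph{linear} if $r/t$ has a finite positive limit;
\item[--] \emph{quadratic} if $r/t^2$ has a finite positive limit.
\end{itemize}
The type of the past is defined by reversing time.

\begin{prop}\label{prop:types}
The future of every cubic on $SO(3)$ is of one of these four types. In the linear case, $Y=Bt+O(1)$ with $|B|=\sqrt{2h}$.
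\end{prop}

\begin{proof}
By theorem \ref{th:leading}, we need only consider the case where $A^+=0$ and $r\to\infty$. Lemma \ref{lem:gap} then gives $h>0$ and $\dot r\le\sqrt{2h}$. By (\ref{eq:radial}), every critical point of $r$ with $r$ large is a strict maximum. So $\dot r>0$ eventually, and $-h/r\le E\le0$. Since $\dd E/\dd r=O(r^{-4})$, we get $E=O(r^{-3})$ and $\dot r=\sqrt{2h}+O(r^{-2})$. Thus $r=\sqrt{2h}\,t+O(1)$, and $u$ converges with error $O(1/t)$.
\end{proof}

\subsection{The passage from one stop to the next}

A \emph{stop} of a cubic is a local minimum of its speed. We study the level $h=\frac12$, with $0<a,b\le\varepsilon$ and $\varepsilon$ small.

On this level, $|\xi|^2=1-2\langle\mu,Y\rangle$. By (\ref{eq:virial}), $r^2$ is uniformly convex where $r\le1$. At a critical point of $r^2$ we have $\lambda=r|\xi|$. If $r\ge1$ there, then $|\xi|\le2\varepsilon$, so the point is a non-degenerate maximum and $r\ge1/(4\varepsilon)$. Thus all critical points of $r^2$ are non-degenerate, and $r\le3\varepsilon$ at a stop.

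The speed cannot tend monotonically to a finite limit, since the limit set of the orbit would contain a solution with constant $r$. So there are two possibilities after a stop. Either $r$ increases to infinity, or it rises to a maximum $M$ and then falls to a next stop. In the second case we say that the stop \emph{returns}, and we denote by $\ell$ the length of the cubic between the two stops. In the first case we put $M=\infty$.

At a stop, let $v=\xi/|\xi|$ and $w=\langle\mu,v\rangle=\langle\theta,v\rangle$. If $|w|<\min(a,b)$, let $\psi$ be the angle about $v$ from $\mu-wv$ to $\theta-wv$. The pair $(w,\psi)$ determines $(Y,\xi,\theta)$ up to rotation, continuously, and every such pair occurs. Indeed, $Y=v\times(\theta-\mu)/|\xi|$, and $|\xi|$ is the unique root near $1$ of
\[
|\xi|^2+2\langle\mu,v\times\theta\rangle/|\xi|=1 .
\]
We identify stops that differ by a rotation, and we set
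\[
\chi=\psi-\tfrac34\pi,\qquad \kappa=\sqrt{\pi/2}\;ab,\qquad \sigma^\pm=\sin\chi\pm w/\kappa .
\]
Time reversal acts by $(w,\chi)\mapsto(-w,\chi)$, so it exchanges $\sigma^+$ and $\sigma^-$. Let
\[
\Sigma=\{\,|\chi|<\pi/2,\ |\sigma^+|\le\tfrac14,\ |\sigma^-|\le\tfrac14\,\}.
\]
This is a closed square with coordinates $(\sigma^+,\sigma^-)$, and $|\chi|<0.26$ on it. If $z$ returns, we denote the next stop by $Pz$.

\begin{lemma}\label{lem:passage}
In the following statements, $o(1)$ tends to zero as $\varepsilon\to0$, uniformly in $0<a,b\le\varepsilon$ and $z\in\Sigma$.
\begin{itemize}
\item[(a)] If $z$ does not return, then $\sigma^+(z)=-|A^+|/\kappa+o(1)$.
\item[(b)] If $z$ returns, the passage takes a time $4M(1+o(1))$, and
\begin{gather*}
\ell=\tfrac83M^2(1+o(1)),\qquad \sigma^+(z)=\frac1{2\kappa M}+o(1),\qquad \sigma^-(Pz)=\sigma^+(z)+o(1),\\
\chi(Pz)=\ell-\chi(z)-\tfrac32\pi+o(1)\pmod{2\pi}.
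\end{gather*}
\end{itemize}
\end{lemma}

\begin{proof}
Fix a large $R$, and take $\varepsilon$ small in terms of $R$. It suffices to bound all errors by $O(1/R)+O_R(\varepsilon)$, where only the constants in $O_R$ may depend on $R$.

\emph{Near a stop.} Let any stop occur at $t=0$. Since $|\dot\xi|\le\varepsilon$, for $|t|\le R$ we have
\begin{equation}\label{eq:inner}
\xi=v+O_R(\varepsilon),\qquad Y=tv+O_R(\varepsilon),\qquad x(0)^{-1}x(t)=\exp(\tfrac12t^2v)+O_R(\varepsilon).
\end{equation}
Suppose also that $w=O_R(ab)$. Then $\theta(0)/a$ and $\mu/b$ are orthogonal to $v$ up to $O_R(\varepsilon)$. As $\theta(t)=\Ad_{x(t)^{-1}x(0)}\theta(0)$, we obtain
\[
\frac{\dd}{\dd t}\langle\mu,\xi\rangle=-\langle\mu,\theta\rangle=-ab\big(\cos(\psi-\tfrac12t^2)+O_R(\varepsilon)\big).
\]
The Fresnel integral gives
\[
\int_0^R\cos(\psi-\tfrac12t^2)\,\dd t=\sqrt{\pi/2}\,\cos(\psi-\tfrac\pi4)+O(1/R)=-\sqrt{\pi/2}\,\sin\chi+O(1/R).
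\]
At $t=\pm R$ we have $\langle\mu,\xi\rangle=\dot rs+r\dot s$. Here $\dot r=\pm1+O_R(\varepsilon)$, and $r\dot s=O(ab/R)$ by (\ref{eq:sdot}). Therefore
\begin{equation}\label{eq:jump}
s(\pm R)/\kappa=\sigma^\pm+O(1/R)+O_R(\varepsilon).
\end{equation}

\emph{Away from the stops.} Now let the stop at $t=0$ be $z\in\Sigma$, and let $T\le\infty$ be the time of the next one. On a monotone branch of $r$ with $r\ge1$, (\ref{eq:radial}) gives $0\le\dd E/\dd r\le6\varepsilon^2r^{-4}$. If $M<\infty$, then $E=-1/(2M)$ at the maximum. Integrating from there, and using $\dot r^2=1+2rE$, we find
\begin{equation}\label{eq:rdot}
(1-12\varepsilon^2)(1-r/M)\le\dot r^2\le1-r/M .
\end{equation}
If $M=\infty$, then $\lim E=|A^+|\ge0$, and the left inequality still holds. The time spent in $r\le1$ is $O(1)$. So (\ref{eq:rdot}) gives the formulas for the duration and for $\ell=\int r\,\dd t$.

Let $J=[R,T-R]$, or $J=[R,\infty)$ if $T=\infty$. On $J$ we have $r\ge R/2$. Splitting the range of $r$ at $M/2$, we get from (\ref{eq:rdot})
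\[
\int_Jr^{-2}\,\dd t=O(1/R).
\]
Hence, on $J$, the function $s/\kappa$ varies by $O(1/R)$ and the total variation of $u$ is $O(\varepsilon)$.

By (\ref{eq:radial}), $s=-E-\lambda^2/(2r^3)$. If $M=\infty$, this tends to $-|A^+|$, and (\ref{eq:jump}) gives (a). If $M<\infty$, then $s=(1-\lambda^2/M^2)/(2M)$ at the maximum, which gives the formula for $\sigma^+(z)$.

At time $T-R$ we have $\langle\mu,\xi\rangle=O(ab)$. The derivative of this quantity is at most $ab$ in absolute value, so $w(Pz)=O_R(ab)$. Thus (\ref{eq:jump}) applies at $Pz$, and gives the formula for $\sigma^-(Pz)$.

\emph{The angle.} On $J$, use the frame of lemma \ref{lem:frame} with $\fl=\mathbb R\,u(R)$ and $k(R)=e$. Here $|\omega|=|\dot u|$, and $xk$ has left trivialized velocity $r\,u(R)+\omega$. Hence
\[
x(R)^{-1}x(T-R)=\exp\Big(u(R)\int_Jr\,\dd t\Big)+O(\varepsilon).
\]
Rotations by the same angle about nearby axes are close, uniformly in the angle. Moreover, $u=v+O_R(\varepsilon)$ on $J$, so the axis at $Pz$ is $v'=-v+O_R(\varepsilon)$. Applying (\ref{eq:inner}) at both stops, we obtain
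\[
x(0)^{-1}x(T)=\exp(\ell v)+O_R(\varepsilon).
\]
Thus, up to $O_R(\varepsilon)$, the vector $\theta(T)/a$ is $\theta(0)/a$ rotated by $-\ell$ about $v$, while $\mu$ is unchanged. The new angle is measured about $v'$, so it equals $\ell-\psi+O_R(\varepsilon)$. This is the last formula.
\end{proof}

\subsection{Cubics with a prescribed itinerary}

Given an integer $N$, an \emph{itinerary} is either an infinite sequence $j_1,j_2,\dots$ of integers $j_n\ge N$, or a finite (possibly empty) sequence of such integers followed by one of the words \emph{linear} and \emph{quadratic}. Consider a cubic with a stop at $t=0$. Its future \emph{follows} the itinerary if, for each entry $j_n$, the $n$-th arc between consecutive stops has length in $(2\pi j_n,\,2\pi(j_n+1))$. For a finite itinerary we also require that there be no further stop, and that the future be of the named type. The definition for the past is obtained by reversing time.

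\begin{theorem}\label{th:symbolic}
There is an $\varepsilon>0$ with the following property. If $h>0$ and $0<a,b\le\varepsilon h^{3/4}$, there is an $N$ such that any two itineraries are followed by the past and the future of some cubic on $SO(3)$ with energy $h$, $|\eta|=a$ and $|\mu|=b$.
\end{theorem}

\begin{proof}
By rescaling time we may assume $h=\frac12$. Choose $\varepsilon$ so that all errors in lemma \ref{lem:passage} are below $0.01$.

Split $\Sigma$ into three sets. The set $\Sigma_{\rm ret}$ consists of the stops that return. Among the others, $\Sigma_{\rm quad}$ consists of those with $A^+\ne0$, and $\Sigma_{\rm lin}$ of those with $A^+=0$. By proposition \ref{prop:types}, the latter have a linear future.

All critical points of $r^2$ are non-degenerate. So $\Sigma_{\rm ret}$ is open in $\Sigma$, and $P$ and $\ell$ are continuous on it. The set $\Sigma_{\rm quad}$ is open by lemma \ref{lem:gap}(b). Hence $\Sigma_{\rm lin}$ is compact. If a sequence in $\Sigma_{\rm ret}$ converges to a point outside $\Sigma_{\rm ret}$, then $M\to\infty$ along it by continuous dependence, and so $\ell\to\infty$.

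By lemma \ref{lem:passage}, the side $\sigma^+=-\frac14$ lies in $\Sigma_{\rm quad}$, and the side $\sigma^+=\frac14$ lies in $\Sigma_{\rm ret}$. Choose $N$ so large that $\ell<2\pi N$ on the second side, and that $\ell\ge2\pi N$ implies $1/(2\kappa M)\le0.01$. For $j\ge N$, define the compact sets
\[
\Sigma_j=\{z\in\Sigma_{\rm ret}:\ Pz\in\Sigma,\ \ |\ell(z)-2\pi j-\tfrac32\pi|\le1\}.
\]
On $\Sigma_j$ we have $2\pi j<\ell<2\pi(j+1)$. Call a path in $\Sigma$ a \emph{crossing} if it joins the two sides $\sigma^+=\pm\frac14$. By connectedness, every crossing meets $\Sigma_{\rm lin}$.

\emph{Claim. For each $j\ge N$, every crossing has a subpath in $\Sigma_j$ whose image under $P$ is a crossing.}

Follow the crossing from the side $\sigma^+=\frac14$ until it first leaves $\Sigma_{\rm ret}$. Along the way, $\ell$ passes from a value below $2\pi N$ to infinity. So there is a subpath on which $\ell-2\pi j-\frac32\pi$ goes from $-1$ to $1$ and stays in $[-1,1]$. On this subpath, lemma \ref{lem:passage} gives $|\sigma^-(Pz)|\le0.03$. It also shows that $\chi(Pz)$ stays in $[-1.3,1.3]$, and goes from below $-0.7$ to above $0.7$. Hence
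\[
\sigma^+(Pz)=2\sin\chi(Pz)-\sigma^-(Pz)
\]
goes from below $-1$ to above $1$. A smaller subpath, on which this function goes from $-\frac14$ to $\frac14$ and stays between these values, proves the claim.

Given the future itinerary, let $K^+$ be the set of $z\in\Sigma$ such that $P^{n-1}z\in\Sigma_{j_n}$ for every entry $j_n$. If the itinerary ends after $n$ integers, require also that $P^nz$ lie in $\Sigma_{\rm lin}$ or on the side $\sigma^+=-\frac14$, according to the final word. The set $K^+$ is compact, and its points have the prescribed future. By induction on the claim, it meets every crossing; for an infinite itinerary we take a nested intersection of compact sets. By time reversal, there is a compact set $K^-\subset\Sigma$ of points with the prescribed past, which meets every path in $\Sigma$ joining the sides $\sigma^-=\pm\frac14$.

It remains to see that $K^+$ and $K^-$ intersect. Put $F^\pm(z)=\dist(z,K^\pm)$ if $z$ can be joined to the side $\sigma^\pm=\frac14$ by a path in $\Sigma\setminus K^\pm$, and $F^\pm(z)=-\dist(z,K^\pm)$ otherwise. Each $F^\pm$ is continuous. It is non-negative on the side $\sigma^\pm=\frac14$ and non-positive on the opposite side. By the Poincar\'e--Miranda theorem, $F^+$ and $F^-$ have a common zero, and this is a point of $K^+\cap K^-$.
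\end{proof}

\begin{corollary}\label{cor:sixteen}
On every non-flat compact symmetric space, each of the sixteen pairs of types occurs as the past and future of a cubic. This applies to every non-abelian $G$ and to every sphere $S^n$ with $n\ge2$. On $SO(3)$, all sixteen pairs occur on each level covered by theorem \ref{th:symbolic}.
\end{corollary}

\begin{proof}
Since $\ell$ is comparable to $M^2$, a bounded infinite itinerary gives the bounded type, and an unbounded one gives the oscillatory type. This proves the last assertion.

Now take $a=b$ and lift the cubic to the round sphere $S^3=SU(2)$. The left trivializations of $V$, $\mathrm DV/\dd t$ and $\mathrm D^2V/\dd t^2$ are $Y$, $\xi$ and $-\frac12(\theta+\mu)$. They are linearly dependent, because $\langle Y\times\xi,\theta+\mu\rangle=a^2-b^2=0$. So the initial data are tangent to a great $2$-sphere, and by uniqueness the cubic stays in it. Thus all sixteen pairs occur on $S^2$.

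A non-flat compact symmetric space admits a totally geodesic isometric immersion of a round $2$-sphere \cite[chapter VII]{Helgason}, and such an immersion preserves (\ref{eq:cubic}).
\end{proof}

\begin{remark}
The stops whose orbits under $P$ stay in $\Sigma_N\cup\Sigma_{N+1}$ in both directions form a compact invariant set. By the proof of theorem \ref{th:symbolic}, this set factors onto the full shift on two symbols. The return times are bounded on it, so the flow has a compact invariant set of positive topological entropy. For $a=b$, this gives a rigorous instance of the irregular motion on $S^2$ suggested by \cite{BSCK}.
\end{remark}

\begin{remark}
Theorem \ref{th:leading} is sharp. If the $j_n$ grow fast enough, each maximum of the speed exceeds the time of the preceding stop. By lemma \ref{lem:passage}(b), the resulting velocity $W$ satisfies $\liminf|W|/t=0<\limsup|W|/t$. For general $G$, an element $A$ that is not regular commutes with a subalgebra isomorphic to $\mathfrak{so}(3)$. With $W$ in this subalgebra, $Y=\frac12At^2+W$ is the velocity of a cubic. Together with (\ref{eq:Yexp}), this shows that $(Y-\frac12At^2)/t$ converges for all cubics with leading coefficient $A$ if and only if $A$ is regular.
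\end{remark}

\subsection{An open set of bounded cubics}

We use Moser's theorem on small twists \cite{Moser62,SM}. Consider a real analytic map of an annulus,
\[
(\vartheta,I)\mapsto(\vartheta+\delta\beta(I)+\delta f,\ I+\delta g),\qquad 0<\delta\le1,\quad\beta'\ne0,
\]
such that every closed curve going round the annulus meets its image. If $f$ and $g$ are small enough on a fixed complex neighbourhood, by a bound independent of $\delta$, then the map has an invariant closed curve going round the annulus.

\begin{theorem}\label{th:kam}
On $SO(3)$ there is a non-empty open set of initial states whose cubics have bounded speed on all of $\mathbb R$.
\end{theorem}

\begin{proof}
Suppose $r>0$ and $|s|<\min(a,b)$. Let $\theta_\perp,\mu_\perp$ be the components orthogonal to $u$, and let $\phi$ be the angle about $u$ from the first to the second. Then
\[
\lambda^2=a^2+b^2-2s^2-2\sqrt{(a^2-s^2)(b^2-s^2)}\,\cos\phi ,
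\]
and (\ref{eq:radial}) expresses $h$ as a function of $(r,\dot r,s,\phi)$. All values of these variables in the stated range are attained, by taking $\xi=\dot ru+(\theta-\mu)\times u/r$. In a frame turning with angular velocity $u\times\dot u=(\theta-\mu)/r^2$, one computes from (\ref{eq:system})
\begin{gather*}
\ddot r=-s+\frac{\lambda^2}{r^3}=-\frac{\partial h}{\partial r},\qquad
\dot s=-\frac{|\theta_\perp||\mu_\perp|\sin\phi}{r^2}=-\frac{\partial h}{\partial\phi},\\
\dot\phi=r+\frac{s}{r^2}\bigg(\Big(\frac{|\theta_\perp|}{|\mu_\perp|}+\frac{|\mu_\perp|}{|\theta_\perp|}\Big)\cos\phi-2\bigg)=\frac{\partial h}{\partial s}.
\end{gather*}

Rescale time so that $a=1$, and let $b=\delta$ be small. Put
\[
r=\delta^{-1/3}\rho,\qquad \dot r=\delta^{1/3}p,\qquad s=\delta\sigma,\qquad h=\delta^{2/3}\mathcal E .
\]
On compact subsets of $\{\rho>0,\ |\sigma|<1\}$ we have $\mathcal E=\frac12p^2+\sigma\rho+\frac12\rho^{-2}+O(\delta)$, and the error is analytic. On a level of $\mathcal E$ close to $1$, we can solve for $\sigma=-K(\rho,p,\phi)$, where
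\[
K=K_0+O(\delta+|\mathcal E-1|),\qquad K_0=\big(\tfrac12p^2+\tfrac12\rho^{-2}-1\big)/\rho .
\]
Since $\dot\phi>0$, we may take $\phi$ as the independent variable. The equations become
\[
\frac{\dd\rho}{\dd\phi}=\delta\,\frac{\partial K}{\partial p},\qquad
\frac{\dd p}{\dd\phi}=-\delta\,\frac{\partial K}{\partial\rho}.
\]

For $0<\sigma<(2/3)^{3/2}$, the set $\{K_0\le-\sigma\}$ is the compact convex disc $\{\frac12p^2+\sigma\rho+\frac12\rho^{-2}\le1\}$, and its boundary is an orbit of the Hamiltonian $K_0$. The period of this orbit is minus the derivative of the area with respect to $\sigma$. The area tends to infinity as $\sigma\to0$, so the period is not constant. Choose an annulus of these orbits on which the period has non-zero derivative, and introduce action-angle variables $(\vartheta,I)$ for $K_0$ on it.

The map that advances $\phi$ by $2\pi$ has the form in Moser's theorem, with $f,g=O(\delta+|\mathcal E-1|)$. It preserves area on the whole disc bounded by the annulus, so it has the intersection property. For all small $\delta$ and $|\mathcal E-1|$, it therefore has an invariant curve in the annulus, and the disc inside this curve is invariant.

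Consequently, every solution that starts with $(\rho,p)$ near the minimum of $K_0$ stays in a fixed compact disc for all $\phi$, and hence for all $t$. The conditions imposed on $b/a$, $\mathcal E$, $\rho$ and $p$ define a non-empty open set of initial states.
\end{proof}

We can now summarize the situation on $SO(3)$. A recurrent cubic is neither linear nor quadratic, and its past is bounded exactly when its future is. So theorems \ref{th:hopf} and \ref{th:kam}, with corollary \ref{cor:sixteen} and remark \ref{rem:open}, give the following.

\begin{corollary}
On $SO(3)$, the sixteen classes of initial states defined by the types of the past and the future are all non-empty. The class quadratic--quadratic is open, and the class bounded--bounded has non-empty interior. Every other class has measure zero, with the possible exception of oscillatory--oscillatory.
\end{corollary}

Three questions are not settled here. We do not know whether the oscillatory cubics on $SO(3)$ have measure zero; this is the analogue of Kolmogorov's question in the three-body problem. We do not know whether the recurrent cubics have positive measure on simple groups of rank at least two. Finally, theorem \ref{th:symbolic} requires the energy to be large in comparison with the momenta, and it would be interesting to know whether it holds whenever $h$, $|\eta|$ and $|\mu|$ are positive.

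%%------------------------------------------------------------------
\end{document}
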